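# Sampled-data Systems: Sampling Limits for Deterministic Black-box Controllers and a Nearly Optimal Look-ahead Iteration

Claude

*Autonomous unpublished manuscript*

**Abstract.** A continuous-time plant is controlled, through a zero-order hold, by a solver that can be evaluated $n$ times per sampling period. Chen, Bullo and Dall'Anese proved that warm-started iteration is exponentially stabilizing below an explicit period $T(n)$, provided that the solver and the reduced model are contractive. We ask how much longer the period can be when the $n$ evaluations are used in any other way.

We consider globally Lipschitz systems in Euclidean norms, deterministic controllers that see only samples and solver outputs, and dimension-independent transient bounds. Let $L$ be the Lipschitz constant of the plant, $K$ the loop gain, and $\zeta\le10^{-4}\min\{K,L\}$ the contraction rate of the reduced model. We determine the best period up to a factor $O(\log(2+K/L))$, and up to an absolute constant if also $\zeta\le L^2/K$. For general contractive solvers, $T(n)$ has the optimal order when $K\le L$. When $K\gg L$, running the solver at an extrapolated state does better. For gradient solvers with condition number $\kappa$ and all other constants fixed, this lowers the worst-case sampling frequency from order $\kappa^3$ to $O(\kappa^{3/2}\log\kappa)$, and no controller of the above kind gets below order $\kappa^{3/2}$.

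## I. Introduction

This paper concerns a continuous-time (CT) plant $\dot x=f(x,z)$ whose intended feedback $z^*(x)$ is the fixed point of a discrete-time (DT) solver map $z\mapsto\mathsf G(x,z)$. The state is sampled with period $T$, and each period allows $n$ evaluations of $\mathsf G$. Chen, Bullo and Dall'Anese [1] analyze the *warm-started iteration*

$$z_k=\mathsf G^n(x(kT),z_{k-1}),\tag{1}$$

where $\mathsf G^n$ is the $n$-fold composition in $z$. They show that if the reduced model (RM) $\dot x=f(x,z^*(x))$ is contractive, then (1) is stabilizing for every $T$ below a threshold $T(n)$. We have two goals: *(i)* to find periods at which no controller with the same information can succeed, and *(ii)* to build a controller that nearly reaches them.

*Motivations.* In suboptimal model predictive control (MPC), $n/T$ is the rate at which the processor must run solver iterations. If $\mathsf G$ has contraction factor $q$ and the other constants are fixed, the threshold in [1] is of order $(1-q)^3$ as $q\to1$. This cost could come from the analysis, from the iteration (1), or from the assumptions. Only a lower bound over all controllers can separate the last two.

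*Connections to the literature.* Sufficient conditions for plant–optimizer stability appear in [1]–[3]. Recent work treats reduced-order MPC [4], general operator interconnections [5], and stochastic loops [6]. The explicit threshold in [5] has the same structure as $T(n)$. These results concern prescribed iterations.

The closest lower bound we know is due to Madden, Becker and Dall'Anese [7], who bound the tracking error of online first-order methods. There an adversary moves the cost over time, and future costs cannot be queried. Here $\mathsf G$ is a fixed map that can be queried at any state, and the conclusion concerns stability. Limits of feedback without a solver budget are studied in [8], [9].

Our tools have known origins. Solving at a predicted state is the idea of advanced-step MPC [10]. Extrapolation as an approximate implicit step underlies optimistic and reflected gradient methods [11], [12]. Freezing the problem for many iterations is used in [7]. The lower bounds use resisting oracles and chain constructions [13], [14], including nested chains as in [15].

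*Contributions.* In the setting of Section III-A, we prove three results.

*(a)* A look-ahead iteration is stabilizing under an explicit condition on $T$ (Theorem III.2). The frequency it needs grows like $K\log K$ in the loop gain, whereas (1) needs order $K^2$ (Proposition III.1).

*(b)* For $\zeta\le10^{-4}\min\{K,L\}$, we prove a lower bound on the frequency of every deterministic black-box controller with a dimension-independent transient bound (Theorem III.3). It matches *(a)*, logarithm included, when $\zeta\le L^2/K$.

*(c)* A second lower bound, which uses only linear systems, matches *(a)* up to a logarithm in the remaining range (Theorem III.4).

Table I summarizes the results.

| Regime | Iteration (1) | Look-ahead | Necessary |
|---|---|---|---|
| $K\le L$ | $KL/\zeta$ | $KL/\zeta$ | $KL/\zeta$ |
| $L\le K\le L^2/\zeta$ | $K^2/\zeta$ | $L^2\Lambda/\zeta$ | $L^2\Lambda/\zeta$ |
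| $K\ge L^2/\zeta$ | $K^2/\zeta$ | $K\Lambda$ | $K+L^2\Lambda/\zeta$ |

*Table I. Worst-case order of $(1-q)/T$ for general contractive solvers, with $n=1$, $q\ge1/2$, $\zeta\le10^{-4}\min\{K,L\}$ and $\Lambda=\log(2+K/L)$.*

Section II collects preliminaries, Section III states the results, and Section IV applies them to MPC. Section V contains the proofs and Section VI concludes.

## II. Mathematical Preliminaries

### A. Notation and definitions

All norms are Euclidean. Weighted Euclidean norms reduce to this case by a change of coordinates. We write $\mathsf{Lip}_x$ and $\mathsf{Lip}_z$ for Lipschitz constants in one argument, uniformly in the other. The inequality $\mathsf{osLip}(F)\le-\zeta$ means that $\langle F(x)-F(y),x-y\rangle\le-\zeta\|x-y\|^2$ for all $x,y$. The symbols $\lesssim$ and $\asymp$ hide absolute constants.

### B. Accelerated projected gradient

Let $\Phi$ be convex with a $1$-Lipschitz gradient, and let $z^*$ minimize it over a closed convex set. After $N$ evaluations of the projected gradient map, FISTA returns a feasible $z_N$ with $\Phi(z_N)-\Phi(z^*)\le2\|z_0-z^*\|^2/(N+1)^2$ [16, Thm. 4.4]. If $\Phi$ is also $1/\kappa$-strongly convex, it follows that

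$$\|z_N-z^*\|\le\frac{2\sqrt\kappa}{N+1}\|z_0-z^*\|.\tag{2}$$

## III. Interconnection of a Plant and a Black-box Controller

### A. Model setup, assumptions, and research goals

Consider

$$\dot x(t)=f(x(t),z_k),\qquad t\in[kT,(k+1)T),$$

with $x\in\mathbb R^{n_x}$ and $z_k\in\mathbb R^{n_z}$. Fix $K,L>0$ and $q\in(0,1)$, and set

$$M:=\min\{K,L\},\qquad\Lambda:=\log(2+K/L).$$

Throughout the paper, $0<\zeta\le M$.

**Assumption 1 (Plant).** $f(0,0)=0$, $\mathsf{Lip}_x(f)\le L$, and $\mathsf{Lip}_z(f)\le1$. □

**Assumption 2 (Solver).** $\mathsf G(0,0)=0$, $\mathsf{Lip}_z(\mathsf G)\le q$, and $\mathsf{Lip}_x(\mathsf G)\le(1-q)K$. □

The fixed point $z^*(x)$ of $\mathsf G(x,\cdot)$ is then $K$-Lipschitz, and $z^*(0)=0$.

**Assumption 3 (Reduced model).** $F(x):=f(x,z^*(x))$ satisfies $\mathsf{osLip}(F)\le-\zeta$. □

These are the hypotheses of [1] for Euclidean norms, after rescaling $z$. In the original units, $K=\mathsf{Lip}_z(f)\mathsf{Lip}_x(\mathsf G)/(1-q)$.

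We treat two classes at once, each with a solver rate $\rho$.

- The *general class* contains all pairs $(f,\mathsf G)$, in all finite dimensions, that satisfy Assumptions 1–3. Here $\rho:=q$.
- The *gradient class*, for $q=1-1/\kappa$ and $\kappa\ge2$, is the subclass with $\mathsf G(x,z)=\Pi(z-\nabla_z\Phi(x,z))$. The map $\Pi$ projects onto a fixed closed convex set, possibly the whole space, and $\Phi(x,\cdot)$ is $1/\kappa$-strongly convex with a $1$-Lipschitz gradient. Here $\rho:=(\sqrt\kappa-1)/(\sqrt\kappa+1)$.

Put $\lambda:=\log(1/\rho)$. In the gradient class, $2\le\lambda\sqrt\kappa\le2.5$. Every statement below holds for either class unless one is named.

**Definition 1 (Black-box controller).** At time $kT$, the controller reads $x(kT)$, evaluates $\mathsf G$ at $n$ adaptively chosen points, and selects any input $z_k$. It is deterministic. It knows the constants and dimensions, and has unlimited memory and computing power. It has no other access to $(f,\mathsf G)$. □

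**Definition 2 (Uniform stabilization).** A controller *stabilizes the class* if there are $C,\alpha>0$ such that $\|x(t)\|\le Ce^{-\alpha t}\|x(0)\|$ for every member and every initial state. The supremum of the periods at which such a controller exists is denoted by $T^*(n)$. □

The transient bound in [1] is uniform in this sense. Its main theorem, with $L$ as the one-sided Lipschitz bound on the plant, shows that (1) is exponentially stabilizing for

$$T<T(n)=\frac1L\log\Big(1+\frac{L\zeta(1-q^n)}{K(K+L+q^n\zeta)}\Big)\asymp\frac{\zeta(1-q^n)}{K(K+L)}.\tag{3}$$

Our goal is to determine $T^*(n)$ and compare it with (3).

### B. Supporting result: a limitation of warm starting

For $K\ge\max\{L,2\zeta\}$, no sharper analysis of (1) can change the order of (3).

**Proposition III.1.** Let $K>\zeta$. The class contains a planar linear system on which (1) is unstable for every $T>2\zeta(1-q^n)/(K^2-\zeta^2)$. □

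### C. The look-ahead iteration

Group the sampling periods into *frames* of length

$$h:=mT,\qquad m:=\lceil30\Lambda/(n\lambda)\rceil.$$

Let $X_j:=x(jh)$, $X_{-1}:=X_0$, and $u_0:=0$. During frame $j$, that is, on $[jh,(j+1)h)$, the controller does the following.

1. It holds the input at $u_j$.
2. It forms the extrapolated state $y_{j+1}:=3X_j-2X_{j-1}$.
3. It runs the solver at $y_{j+1}$, starting from $u_j$, and calls the result $u_{j+1}$.

In the general class, step 3 is $u_{j+1}=\mathsf G^{mn}(y_{j+1},u_j)$. In the gradient class, it consists of $\lceil\Lambda\rceil$ successive FISTA runs of length $\lfloor6\sqrt\kappa\rfloor$. These use at most $12\Lambda\sqrt\kappa\le mn$ evaluations, and by (2) each run divides the error by at least $3$. In both cases,

$$\|u_{j+1}-z^*(y_{j+1})\|\le\varepsilon\|u_j-z^*(y_{j+1})\|,\qquad\varepsilon:=e^{-\Lambda}=\frac L{2L+K}.\tag{4}$$

### D. Main results

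*1) Stability of the look-ahead iteration.*

**Theorem III.2.** If $mT\,(K+LM/\zeta)\le10^{-3}$, then on every member of the class the look-ahead iteration gives

$$\|x(t)\|\le16\,e^{-\zeta t/5}\|x(0)\|,\qquad t\ge0.\quad\square$$

**Remark 1 (Role of the extrapolation).** The point $y_{j+1}$ predicts the state at the *end* of the frame in which $u_{j+1}$ is applied. The loop therefore imitates the implicit Euler method for the RM. That method dissipates the square of each step, which absorbs errors proportional to the step. □

*2) A lower bound for all controllers.* We say that a controller has *unbounded overshoot* if, for every $C$, some member of the class has a closed-loop trajectory with $\sup_t\|x(t)\|>C\|x(0)\|$.

**Theorem III.3.** Let $\zeta\le10^{-4}M$. Every black-box controller has unbounded overshoot if

$$T\,\frac{LM}\zeta\Big(1+\frac\Lambda{n\lambda}\Big)\ge2\cdot10^5.$$

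This holds already on members whose RM is linear and whose solver is affine in $z$. □

*3) A lower bound from linear systems.*

**Theorem III.4.** Let $\zeta\le\min\{L,K/54\}$. Every black-box controller has unbounded overshoot if

$$TK\Big(1+\frac1{n\lambda}\Big)>108.$$

This holds already on members with linear $f$ and $\mathsf G$. □

Combining the three theorems gives the answer to our question.

**Corollary III.5 (Best sampling period).** If $\zeta\le10^{-4}M$, then

$$\frac{LM}\zeta\Big(1+\frac\Lambda{n\lambda}\Big)+K\Big(1+\frac1{n\lambda}\Big)\ \lesssim\ \frac1{T^*(n)}\ \lesssim\ \Big(\frac{LM}\zeta+K\Big)\Big(1+\frac\Lambda{n\lambda}\Big).$$

The two sides differ by a factor $O(\Lambda)$. If also $\zeta\le L^2/K$, then $K\le LM/\zeta$, and so

$$T^*(n)\asymp\frac{\zeta}{L\min\{K,L\}}\,\min\Big\{1,\frac{n\lambda}{\log(2+K/L)}\Big\}.\quad\square$$

**Remark 2 (Comparison with $T(n)$).** Take the general class with $\zeta\le10^{-4}M$. If $K\le L$, then $T^*(n)\asymp T(n)$ for every $n$. In this range, prediction, Anderson acceleration, and stored past solutions gain at most a constant over (1). If $L\le K\le L^2/\zeta$ and $n\lambda\le1$, the largest possible gain is of order $(K/L)^2/\Lambda$, and the look-ahead iteration attains it. □

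**Remark 3 (Scope).** The dimensions of the hard systems grow with the overshoot $C$. We make no claim in fixed dimension or for randomized controllers. The lower bounds also apply to any larger class, such as the arbitrary-norm setting of [1], whereas Theorem III.2 uses the inner product. The constants are not optimized. □

## IV. Application to Model Predictive Control

Consider the MPC setup of [1]. The plant is $\dot x=Ax+B\Pi_1z$, where $\Pi_1$ extracts the first input of the planned sequence $z$. The condensed cost is $\mu$-strongly convex and $\ell$-smooth in $z$, its $z$-gradient is $\ell_x$-Lipschitz in $x$, and $z^*(0)=0$. Closed convex input constraints are allowed. Suppose that the RM is globally contractive in a weighted Euclidean norm. With step size $1/\ell$ and after rescaling, the loop belongs to the gradient class with

$$\kappa=\ell/\mu,\qquad L=\|A\|,\qquad K=\|B\|\ell_x/\mu,$$

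provided that $\kappa\ge2$ and $\zeta\le M$. Theorem III.2 then applies, and all applied inputs satisfy the constraints.

Now fix $n$, $L$, $\zeta\le L$, and the interconnection gain $K/\kappa$, and let $\kappa\to\infty$. The worst-case sampling frequency over the gradient class is

- of order $\kappa^3$ for (1), by (3) and Proposition III.1;
- at most of order $\kappa^{3/2}\log\kappa$ for the look-ahead iteration, by Theorem III.2;
- at least of order $\kappa^{3/2}$ for every black-box controller, by Theorem III.4.

In this class the hard solvers are gradient steps for parametric quadratic programs. We do not claim that these programs are condensed MPC problems for their plants. The lower bounds show that going substantially beyond Theorem III.2 requires more than Assumptions 1–3 and black-box access, for example a plant model.

## V. Proofs

### A. Useful lemmas

Call an operator $D$ *admissible* if $\|D\|\le q$ and, in the gradient class, $D$ is also symmetric positive semidefinite. In the latter case, $Dz+b(x)$ is the gradient step for $\Phi=\frac12z^\top(I-D)z-b(x)^\top z$, which has the required curvature.

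A *span run* is a sequence of queries and inputs as in Definition 1, subject to two restrictions. The first argument of each query lies in the span of the states sampled so far. The second argument of each query, and each input, lies in the span of the answers received so far.

**Lemma V.1 (Reduction to span runs).** Let $(f,\mathsf G)$ be a member with $\mathsf G(x,z)=Dz+b(x)$ and $D$ admissible. Fix a controller, a state $x^0$, and an integer $P\ge1$. There are a span run of $(f,\mathsf G)$ from $x^0$, with trajectory $x$, and a member $(\tilde f,\tilde{\mathsf G})$ with a closed-loop trajectory $\tilde x$, such that $\|\tilde x(t)\|=\|x(t)\|$ on $[0,PT]$. The map $\tilde{\mathsf G}$ is affine in $z$, and linearity of $f$, $\mathsf G$ or $F$ is preserved.

*Proof.* The new dimensions are $n_x+nP$ and $n_z+(n+1)P$. We run the controller against a simulation of $(f,\mathsf G)$ and build linear isometries $U,W$ into the new spaces along the way. At each moment, $U$ is defined on the span of the simulated samples, and $W$ on the span of the simulated answers.

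When the controller emits a vector, as a query argument or an input, project it onto the current range of $U$ or $W$ and pass its preimage to the simulation. The simulation is therefore a span run.

When the simulation produces a sample or an answer, give its image to the controller. If it lies outside the current domain, first extend the isometry: send the new orthonormal direction to a unit vector orthogonal to the current range and to all vectors emitted in that space so far. The dimensions leave room for this. At the end, extend $U,W$ to $\mathbb R^{n_x},\mathbb R^{n_z}$ by the same rule.

By construction, $U^\top$ or $W^\top$ maps each emitted vector to the one passed to the simulation. The controller has thus interacted exactly with

$$\tilde{\mathsf G}(\tilde x,\tilde z)=W\mathsf G(U^\top\tilde x,W^\top\tilde z),\qquad\tilde f(\tilde x,\tilde z)=Uf(U^\top\tilde x,W^\top\tilde z)-\zeta(I-UU^\top)\tilde x,$$

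along $\tilde x=Ux$. The new fixed point is $Wz^*(U^\top\tilde x)$, and the new RM is the orthogonal sum of $F$ and $-\zeta I$. Since $\zeta\le L$ and $WDW^\top$ is admissible, the new pair is a member. ∎

Let $e_0,e_1,\dots$ be the standard basis of $\ell_2$, and let $R$ be the backward shift, $(Rw)_i=w_{i+1}$. Put

$$\sigma:=\sqrt{1-\rho^2},\qquad a:=(1,\sigma\rho,\sigma\rho^2,\dots).$$

**Lemma V.2 (A slow chain).** There are an admissible tridiagonal operator $D$ on $\ell_2$, a number $0<\beta\le3(1-q)$, and a polynomial $\pi$ such that

$$(I-D)a=\beta e_0,\qquad R^2D=\pi(R)R.$$

*Proof.* In the general class, take $Dw=q(qw_0,\sigma w_0,w_1,w_2,\dots)$. This is $q$ times an isometry, and the identities hold with $\beta=1-q^2$ and $\pi=q$.

In the gradient class, $q=4\rho/(1+\rho)^2$. Take $B=(I-R)\operatorname{diag}(\sigma,1,1,\dots)$ and $D=q(I-B^\top B/4)$. This is admissible because $\|B\|\le2$. Direct calculation gives

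$$(B^\top Ba)_0=\sigma^2(1-\rho),\qquad(B^\top Ba)_i=-\frac{(1-\rho)^2}\rho\,a_i\quad(i\ge1).$$

Hence $(I-D)a=(1-q)(1+\rho+\rho^2)e_0$. For $i\ge2$ we have $(Dw)_i=\frac q4(w_{i-1}+2w_i+w_{i+1})$, so $\pi(R)=\frac q4(I+R)^2$. ∎

We need finite versions of this chain. For $N\ge1$, let $H_N\subset\ell_2$ have the orthonormal basis

$$e_0,\ \dots,\ e_{N-1},\quad g_N:=\sigma\sum_{i\ge N}\rho^{i-N}e_i,$$

and let $D_N$ be the orthogonal compression of $D$ to $H_N$. It is admissible and tridiagonal in this basis, and it agrees with $D$ on $e_0,\dots,e_{N-2}$. Since $a,e_0\in H_N$,

$$(I-D_N)a=\beta e_0,\qquad\langle g_N,a\rangle=\rho^N.\tag{5}$$

For $N=0$ we instead use $H_0=\mathbb R$, $D_0=q$, $\beta=1-q$ and $a=e_0=g_0=1$, so that (5) still holds.

The next lemma limits how much work can be shared among $J$ copies of the chain. Its proof is a state-space form of the classical determinant formula for Blaschke–Potapov products.

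**Lemma V.3 (Volume bound).** Let $\mathcal V\subset(\ell_2)^J$ be a finite-dimensional space of finitely supported sequences with $R\mathcal V\subset\mathcal V$, where $R$ acts blockwise. Let $\hat g^j$ equal $\sigma(1,\rho,\rho^2,\dots)$ in block $j$ and zero elsewhere. Then

$$\prod_{j=1}^J\operatorname{dist}(\hat g^j,\mathcal V)\ge\rho^{\dim\mathcal V}.$$

*Proof.* Let $A=R|_{\mathcal V}$, and let $E:\mathcal V\to\mathbb R^J$ read position $0$ of every block. Then $A$ is nilpotent and $A^\top A+E^\top E=I$. The map $w\mapsto(\langle\hat g^j,w\rangle)_j$ on $\mathcal V$ is $\Gamma=\sigma E(I-\rho A)^{-1}$. The $\hat g^j$ are orthonormal, so their components orthogonal to $\mathcal V$ have Gram matrix $I-\Gamma\Gamma^\top$. Expanding both sides shows that

$$(I-\rho A)^\top(I-\Gamma^\top\Gamma)(I-\rho A)=(\rho I-A)^\top(\rho I-A).$$

By nilpotence, $\det(I-\Gamma\Gamma^\top)=\det(I-\Gamma^\top\Gamma)=\rho^{2\dim\mathcal V}$. Hadamard's inequality completes the proof. ∎

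### B. Proof of Proposition III.1

Identify $\mathbb R^2$ with $\mathbb C$ and let $\omega^2=K^2-\zeta^2$. The pair

$$f(x,z)=z,\qquad\mathsf G(x,z)=qz+(1-q)(-\zeta+\mathrm i\omega)x$$

belongs to the class. With $p=q^n$, the characteristic equation of the sampled loop is

$$s+p/s=1+p+T(1-p)(-\zeta+\mathrm i\omega).$$

The product of the roots is $p$. If both lie in the closed unit disc, then $p\le|s|\le1$, so $s+p/s$ lies in the filled ellipse with real semiaxis $1+p$ and imaginary semiaxis $1-p$. That is,

$$\Big(1-T\zeta\frac{1-p}{1+p}\Big)^2+T^2\omega^2\le1,$$

which forces $T\omega^2\le2\zeta(1-p)$. ∎

### C. Proof of Theorem III.2

The hypothesis and $\zeta\le M$ give

$$h(K+L)\le10^{-3},\qquad hLM\le10^{-3}\zeta.\tag{6}$$

Set $y_0=0$. For $j\ge0$ define

$$v_j=X_{j+1}-X_j,\quad\Delta_j=v_j-v_{j-1},\quad r_j=X_{j+1}-y_j,\quad d_j=\|u_j-z^*(y_{j+1})\|,$$

with all four sequences zero at negative indices. Let $\chi_0=X_0$, and $\chi_j=0$ otherwise. The definition of $y_j$ gives

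$$y_{j+1}-y_j=3v_{j-1}-2v_{j-2}+\chi_j,\qquad r_j=\Delta_j+2\Delta_{j-1}+\chi_j.\tag{7}$$

*Step 1: estimates within a frame.* Let $s_j$ be the supremum of $\|\dot x\|$ on frame $j$. The input is constant there, so $\dot x$ varies by at most $Lhs_j$. Hence $hs_j\le\|v_j\|+Lh^2s_j$, and the arc traced in the frame has length at most $2\|v_j\|$.

By (4), $\|u_j-z^*(y_j)\|\le\varepsilon d_{j-1}$, where $\varepsilon\le1/2$. For $j\ge1$ this also gives $\|u_j-u_{j-1}\|\le\frac32d_{j-1}$. Using (7), and comparing $\dot x(t)$ with $\dot x(t-h)$, we obtain

$$d_j\le\tfrac12d_{j-1}+K\big(3\|v_{j-1}\|+2\|v_{j-2}\|+\|\chi_j\|\big),$$

$$\|\Delta_j\|\le2hL\big(\|v_j\|+\|v_{j-1}\|\big)+\tfrac32hd_{j-1}+hL\|\chi_j\|.$$

For $j=0$, the second bound follows instead from $\|f(x,0)\|\le L\|x\|$.

*Step 2: weighted sums.* Let $\theta=(1+h\zeta/2)^{1/2}\le1.001$. Fix $N$, and for a sequence $c$ write $|c|^2=\sum_{j=0}^N\theta^{2j}\|c_j\|^2$. A unit delay multiplies this norm by at most $\theta$. With $V=|v|+\|X_0\|$, Step 1, (6) and (7) give in turn

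$$\theta|d|\le11KV,\qquad|\Delta|\le17h(K+L)V,\qquad|r|\le V/10+\|X_0\|.$$

Define $w_j=M(2\|v_j\|+\|r_j\|)+\varepsilon d_{j-1}$. Since $\varepsilon K\le M$,

$$|w|\le14MV.\tag{8}$$

Note also that $\|x(t)-y_j\|\le2\|v_j\|+\|r_j\|$ on frame $j$.

*Step 3: the case $K\ge L$.* Here $M=L$, so $\|\dot x-F(y_j)\|\le w_j$ on frame $j$. By Assumption 3 and $F(0)=0$,

$$2\langle y_j,v_j\rangle\le-h\zeta\|y_j\|^2+hw_j^2/\zeta.$$

Insert this in the identity

$$\|X_{j+1}\|^2-\|X_j\|^2=2\langle y_j,v_j\rangle+2\langle r_j,v_j\rangle-\|v_j\|^2.$$

Using $\|y_j\|^2\ge\frac12\|X_{j+1}\|^2-\|r_j\|^2$ and $2\langle r_j,v_j\rangle\le2\|r_j\|^2+\frac12\|v_j\|^2$, we get

$$\theta^2\|X_{j+1}\|^2-\|X_j\|^2\le\frac h\zeta w_j^2+3\|r_j\|^2-\frac12\|v_j\|^2.$$

Multiply by $\theta^{2j}$ and sum over $0\le j\le N$. By (6) and Step 2,

$$\frac h\zeta|w|^2\le0.4|v|^2+0.4\|X_0\|^2,\qquad3|r|^2\le0.06|v|^2+7.26\|X_0\|^2.$$

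Therefore $\theta^{2N+2}\|X_{N+1}\|^2\le9\|X_0\|^2$.

*Step 4: the case $K<L$.* Here $M=K$, so $\|\dot x-F(x)\|\le w_j$ on frame $j$, and $\frac d{dt}\|x\|^2\le-\zeta\|x\|^2+w_j^2/\zeta$. Let $p_j$ be the $L^2$ norm of $x$ on the frame. Integrating with the factor $e^{\zeta(t-jh)/2}\in[1,2]$ gives

$$\theta^2\|X_{j+1}\|^2-\|X_j\|^2\le-\frac\zeta2p_j^2+\frac{2h}\zeta w_j^2.$$

Since $\|F(x)\|\le2L\|x\|$, we have $\|v_j\|\le2L\sqrt h\,p_j+hw_j$. With (6) and (8), this yields $V^2\le3(4L^2h|p|^2+\|X_0\|^2)$, and then

$$\frac{2h}\zeta|w|^2\le0.005\,\zeta|p|^2+1.2\|X_0\|^2.$$

Summing as in Step 3 again gives $\theta^{2N+2}\|X_{N+1}\|^2\le9\|X_0\|^2$.

*Step 5: conclusion.* In both cases $\|X_j\|\le3\theta^{-j}\|X_0\|$ for all $j$. On frame $j$,

$$\|x(t)\|\le\|X_j\|+2\|v_j\|\le15\,\theta^{-j}\|X_0\|.$$

The claim follows from $j>t/h-1$ and $e^{h\zeta/5}\le\theta\le1.001$. ∎

### D. Proof of Theorem III.3

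The state will rotate through $J$ disjoint cones. Each cone carries its own linear equation, and the state grows there unless the input approximates the solution. Fix $J\ge36$ and set

$$\delta=\frac{1728\,\zeta}M<\frac14,\qquad\omega=\frac L4,\qquad\tau=\frac{4\delta}\omega=\frac{27648\,\zeta}{LM},\qquad P=\Big\lceil\frac{J\tau}T\Big\rceil,\qquad N=nP.$$

*Step 1: the cones.* On $\mathbb C^d=\mathbb R^{2d}$, let $\Omega=\operatorname{diag}(\mathrm i\omega l/d)_{l=1}^d$ and $\gamma(t)=e^{t\Omega}\mathbf 1/\sqrt d$. Then $\|\gamma\|=1$ and $\|\dot\gamma\|\le\omega$. For $\vartheta=\omega|t-s|>0$, a Riemann sum gives

$$\lim_{d\to\infty}\|\gamma(t)-\gamma(s)\|^2=2\Big(1-\frac{\sin\vartheta}\vartheta\Big)\ge0.3\min\{\vartheta^2,1\}.$$

Put $t_j=(j-\frac12)\tau$ for $1\le j\le J$. Since $\omega\tau=4\delta<1$, we can fix $d$ so that the points $\gamma(t_j)$ are more than $2\delta$ apart. Define

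$$\phi_j(x)=\max\big\{0,\ \delta\|x\|-\big\|x-\|x\|\gamma(t_j)\big\|\big\}.$$

These functions are positively homogeneous and $3$-Lipschitz, and they are positive on disjoint open cones. A segment joining two different cones contains a point where all $\phi_j$ vanish. Hence the vector $(\phi_1,\dots,\phi_J)$ is also $3$-Lipschitz.

*Step 2: the system.* On $(H_N)^J$, define the solver blockwise by

$$\mathsf G_j(x,z)=D_Nz^j+\frac{\beta K}9\phi_j(x)e_0.$$

Assumption 2 holds because $\beta\le3(1-q)$. By (5), $z^*(x)=\frac K9\sum_j\phi_j(x)a^j$, where $a^j$ is $a$ placed in block $j$. Let

$$\psi(x,z)=\inf_y\big\{\omega\|x-y\|+\|z-z^*(y)\|\big\},\qquad f(x,z)=\Omega x-\zeta x+\operatorname{sat}_{\psi(x,z)}(\omega x),$$

where $\operatorname{sat}_s$ projects onto the ball of radius $s$ about the origin. This projection is $1$-Lipschitz in its argument and in $s$. Thus $\mathsf{Lip}_x(f)\le3\omega+\zeta\le L$ and $\mathsf{Lip}_z(f)\le1$. Since $\psi(x,z^*(x))=0$, the RM is $F(x)=\Omega x-\zeta x$. The pair is therefore a member.

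Start at $x^0=\gamma(0)$. Whatever the inputs, homogeneity gives $x(t)=r(t)\gamma(t)$, with $r(0)=1$ and

$$\dot r/r=-\zeta+\min\{\omega,\ \psi(\gamma(t),z_k/r)\}.\tag{9}$$

*Step 3: few cones are served.* Consider a span run with inputs $z_0,\dots,z_{P-1}$. Let $\epsilon=M/(3K)$, so that $\epsilon\le\min\{1/3,e^{-\Lambda}\}$. Call $j$ *served* if some scalar multiple of some input lies within $\epsilon$ of $a^j$. Let $S$ be the number of served indices.

The vectors $a^j$ are orthogonal and have norm at least $1$. One line cannot pass within $1/3$ of two of them, so $S\le P$.

Let $\mathcal Z$ be the span of the answers, and let $\mathcal V=R\mathcal Z$. By tridiagonality, the $i$th answer is supported on positions $0,\dots,i-1$ of each block. Hence $D_N$ acts as $D$ in all $N$ queries. The answer $b$ to a query $(x,z)$ satisfies

$$R(Rb)=R^2Dz=\pi(R)Rz.$$

Since $z$ lies in the span of the earlier answers, induction on the answers gives $R\mathcal V\subset\mathcal V$. Also $\dim\mathcal V\le nP$.

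We have $Ra^j=\rho\hat g^j$. Thus $\operatorname{dist}(\hat g^j,\mathcal V)$ is at most $\epsilon/\rho$ for served $j$, and at most $1$ for all $j$. Lemma V.3 gives $\rho^{nP}\le(\epsilon/\rho)^S$, so

$$S\Lambda\le(nP+S)\lambda\le2nP\lambda.$$

Combining the two bounds on $S$ with the hypothesis on $T$,

$$S\le P\min\Big\{1,\frac{2n\lambda}\Lambda\Big\}\le\frac{3P}{1+\Lambda/(n\lambda)}\le\frac{3\cdot27648}{2\cdot10^5}J+3\le\frac J2.$$

*Step 4: growth in the other cones.* Suppose that $j$ is not served and $|t-t_j|\le\tau/16$. We claim that $\psi(\gamma(t),z_k/r)\ge32\zeta$. Otherwise there is a $y$ with

$$\|y-\gamma(t)\|<128\zeta/L\le\delta/12,\qquad\|z_k/r-z^*(y)\|<32\zeta.$$

Since $\|\gamma(t)-\gamma(t_j)\|\le\delta/4$, we have $\phi_j(\gamma(t))\ge3\delta/4$, and hence $\phi_j(y)\ge\delta/2$. Therefore $z^*(y)=ca^j$ with $c\ge K\delta/18=96\zeta K/M$. This gives $\|z_k/(rc)-a^j\|<\epsilon$, a contradiction.

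At least $J/2$ indices are not served, and $32\zeta\le\omega$. Integrating (9) gives

$$\log r(J\tau)\ge-\zeta J\tau+\frac J2\cdot\frac\tau8\cdot32\zeta=\zeta J\tau.$$

This holds for every span run. By Lemma V.1, every controller has overshoot at least $e^{\zeta J\tau}$ on some member. Since $J$ can be arbitrarily large, the theorem follows. ∎

### E. Proof of Theorem III.4

Set

$$N=\lfloor1/\lambda\rfloor,\qquad c=K\rho^N/3\ge K/9,\qquad\theta=1+6\zeta/c\le1+54\zeta/K\le2.$$

Fix $J\ge1$. For $x\in\mathbb R^{J+1}$ and $z\in(H_N)^{J+1}$, indexed by $0\le j\le J$, put $o_j(z)=\langle g_N,z^j\rangle$ and $o_{-1}=0$. Define

$$\mathsf G_j(x,z)=D_Nz^j+\frac{\beta K}3x_je_0,\qquad f_j(x,z)=\zeta x_j+\frac13\big(o_{j-1}(z)-\theta o_j(z)\big).$$

Assumptions 1 and 2 hold. By (5), $o_j(z^*(x))=cx_j$. A shift has norm at most $1$, so $\mathsf{osLip}(F)\le\zeta-c(\theta-1)/3=-\zeta$. The pair is therefore a linear member.

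Let $\bar m=\lceil(N+1)/n\rceil$, and consider a span run from $x^0=(1,0,\dots,0)$. We claim that

$$x_j(kT)=0\qquad\text{for all }k<j\bar m.\tag{10}$$

First note that, as long as all samples of $x_j$ have been zero, block $j$ of every answer and input is zero.

The claim is vacuous for $j=0$. Suppose that it holds for some $j<J$. The samples $j\bar m,\dots,(j+1)\bar m-2$ allow $n(\bar m-1)\le N$ queries. By tridiagonality, block $j$ of their answers involves only the first $N$ basis vectors, so it is orthogonal to $g_N$. Hence $o_j(z_k)=0$ for $k\le(j+1)\bar m-2$. For such $k$, if $x_{j+1}$ has vanished at samples $0,\dots,k$, then $\dot x_{j+1}=\zeta x_{j+1}$ on the next interval, and $x_{j+1}$ vanishes at sample $k+1$ too. This proves (10).

In particular, $o_J(z_k)=0$ for $k<J\bar m$. On $[0,J\bar mT)$, the function $Y=\sum_{j=0}^J\theta^jx_j$ therefore satisfies

$$\dot Y=\zeta Y-\tfrac13\theta^{J+1}o_J=\zeta Y,\qquad Y(0)=1.$$

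By the Cauchy–Schwarz inequality,

$$\|x(J\bar mT)\|\ge\frac{e^{\zeta J\bar mT}}{\theta^J\sqrt{J+1}}\ge\frac{e^{\zeta J(\bar mT-54/K)}}{\sqrt{J+1}}.$$

Finally, $\bar m\ge\max\{1,1/(n\lambda)\}$, so the hypothesis gives $\bar mT>54/K$. The right-hand side tends to infinity with $J$. Lemma V.1 with $P=J\bar m$ completes the proof. ∎

## VI. Conclusions

For Euclidean norms, deterministic black-box controllers, dimension-independent transient bounds, and $\zeta\le10^{-4}\min\{K,L\}$, we determined the best sampling period up to one logarithm, and up to a constant when $\zeta\le L^2/K$. For general contractive solvers, the threshold of [1] has the optimal order when $K\le L$. At high loop gain, its quadratic dependence on $K$ comes from the warm-started iteration, and the look-ahead iteration removes it.

We did not close the logarithmic gap that remains when $K\gg L^2/\zeta$ and $n\lambda\ll\Lambda$. We also did not determine the best period at high gain for non-Euclidean norms, or for randomized controllers.
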